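# Number of Nodes per Pixel Required to Represent an Energy by a Graph Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Charpiat defined the exhaustive family of energies minimizable by a graph cut by letting the label of each pixel be an arbitrary function of the states of some nodes. We observe that this family contains every energy, and ask how many nodes a pixel has to read. We consider Markov random fields on an $n\times n$ grid, with a fixed symmetric interaction matrix scaled to have even integer entries, and with integer data terms in a fixed, large enough range. If the matrix becomes submodular after permuting its rows and columns, a constant number of nodes per pixel is known to suffice. For every other matrix, in particular for the Potts model with three labels or more, we prove that the worst-case number is $\Theta(n)$. The lower bound needs no complexity assumption, and allows any number of hidden nodes as well as graphs and interpretations designed for each image. The upper bound concerns size only and is not an efficient algorithm.

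For the same matrices we show that, with $q$ nodes per pixel, the worst-case error per pixel of the best uniform approximation lies between orders $q^{-6}$ and $q^{-1}$, for $q$ up to a constant fraction of $n$.

## Introduction

To minimize an energy with a graph cut, one must decide how cuts encode labelings. Classical results fix this encoding first: one node per binary variable [12], or one chain of nodes per variable with ordered labels [10, 18], possibly after permuting the labels [17]. Charpiat [4] made the encoding part of the problem. Each pixel reads some nodes, and an arbitrary *interpretation* turns their states into a label. He analyzed the family $\mathcal F_0$ obtained from one-to-one interpretations and found in it energies that are not permuted-submodular. He left open the study of the complete family $\mathcal F$, and suggested using it to approximate general Markov random fields (MRFs).

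We will see that every energy belongs to $\mathcal F$. What distinguishes energies is the number of nodes that a pixel must read, which we call the *width*. Could the Potts model, for instance, always be written with a hundred nodes per pixel and well-chosen interpretations? NP-hardness does not rule this out, since these interpretations could exist and be hard to find. We determine the order of the worst-case width on the 4-connected grid, for every fixed symmetric rational interaction (after scaling) and bounded integer data terms. It is either constant or proportional to the side of the image. In the second case, approximation within $\varepsilon$ per pixel on large images takes a width polynomial in $1/\varepsilon$.

Earlier impossibility results restrict the encoding. Those of [12, 19] use one visible node per variable. The closest work is that of Iwamasa [11], who allows several nodes per variable, characterizes the representable functions of binary variables, and excludes some multi-label functions for specific encodings. In his framework all variables share one encoding, and each label has a preferred state, to which the other states are retracted without increasing the cost. The interpretations of [4] obey neither restriction. The dividing line that we obtain is familiar from the complexity of energies with free unary terms [13, 8]. What is new is the size of the representations beyond this line.

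Graphs without edges have been studied in another vocabulary, as local proof systems [2]. Our upper bound adapts to energies the correction along a tree used by Krebs et al. [14]. Our lower bound starts from the fact that a good error-correcting code is not the image of a local map, as shown by Filmus et al. [7, Prop. 4.1] (see also [15]). Their proof flips one input bit at a time. In a graph such a flip may have an enormous cost, and for approximation we must also control many codes at once. Our main technical step is to build, from submodularity alone, a short sequence of cheap states which moves slowly in many codes simultaneously.

Section 1 defines the width, and Section 2 gives the upper bound. Section 3 proves the lower bound for energies whose minimizers form codes, and Section 4 produces such energies on the grid. Section 5 gathers the results and gives examples.

## 1. Representations and their width

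### 1.1. Graph states and interpretations

An energy is a real function $E(x)$ of finitely many variables $x_i\in X=\{1,\dots,L\}$, one per pixel. We write $\|\cdot\|$ for the largest absolute value of an energy or of a matrix.

Consider a graph with a source, a sink and non-negative weights $w^{u\to v}$. A *state* $b$ gives a bit $b_u$ to each node, with $0$ at the source and $1$ at the sink. Its cost is
$$C(b)=\sum_{u,v}w^{u\to v}(1-b_u)\,b_v .$$
This function is submodular: $C(b\wedge b')+C(b\vee b')\le C(b)+C(b')$, where $\wedge$ and $\vee$ are the nodewise minimum and maximum.

**Definition 1 : Representation, width.** A *representation* of $E$ consists of a graph, a constant $\kappa$ and, for each pixel $i$, a set of nodes $S_i$ with an interpretation $I_i:\{0,1\}^{S_i}\to X$, such that for all labelings $x$,
$$E(x)=\kappa+\min\{\,C(b)\;:\;I(b)=x\,\},\qquad\text{where } I(b)=\big(I_i(b_{S_i})\big)_i. \tag{1}$$
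Its *width* is the maximum of $\#S_i$ over pixels, and its *mean width* is the average.

The representable energies form the family $\mathcal F$ of [4]. Nodes outside all the $S_i$ are hidden and are not counted. As noted in [4], a node shared by several pixels can be replaced with copies joined by infinite links, which leaves each $\#S_i$ unchanged. Infinite weights can in turn be replaced with any number larger than $\max E-\kappa$. In lower bounds we may thus assume that the $S_i$ are disjoint and that the weights are finite.

### 1.2. The complete family

List all labelings as $x^0,\dots,x^R$, and form a chain $v_0,\dots,v_{R+1}$ from the source to the sink. Give the edge $v_t\to v_{t+1}$ the weight $E(x^t)-\min E$, and its reverse an infinite weight. A state of finite cost cuts exactly one edge $v_t\to v_{t+1}$. Let each pixel $i$ read the whole chain and answer $x_i^t$. Then (1) holds, and we obtain:

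**Proposition 1 : Universality.** *Every energy belongs to $\mathcal F$.*

### 1.3. Known constructions of small width

Energies in $\mathcal F_0$ have width $\log_2L$, but their data terms are constrained. To describe the classical construction with free data terms, let $V$ be an $L\times L$ matrix. A *pair* is an ordered pair $P=(\alpha,\alpha')$ of distinct labels, and $\bar P=(\alpha',\alpha)$ is its reverse. For another pair $Q=(\beta,\beta')$, set
$$\Delta(P,Q)=V(\alpha,\beta')+V(\alpha',\beta)-V(\alpha,\beta)-V(\alpha',\beta').$$
Reversing one pair changes the sign of $\Delta$. If $V$ is symmetric, so is $\Delta$.

**Definition 2 : Permuted Monge matrix.** The matrix $V$ is *permuted Monge* if there are two orderings of $X$ such that $\Delta(P,Q)\ge0$ whenever $P$ is increasing for the first and $Q$ is increasing for the second.

For symmetric $V$, we study the energies
$$E(x)=\sum_iD_i(x_i)+\sum_{i\sim j}V(x_i,x_j) \tag{2}$$
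on the 4-connected $n\times n$ grid.

Suppose that the labels of each pixel are ordered, and that every pairwise term has $\Delta\ge0$ on increasing pairs. Then, for arbitrary data terms $D_i$, the construction of [10, 18] represents the energy with one node per pixel and per threshold, that is, with width $L-1$. It applies to (2) when $V$ is permuted Monge: color the grid as a checkerboard and use one ordering for each color.

## 2. Building graphs by dissection

The idea is to let some nodes propose labels and other nodes pay for them. The interpretation replaces any proposal that has not been paid for. We organize this along a nested dissection of the grid [9].

**Proposition 2 : Upper bound.** *Let $E$ be a sum of integer-valued unary and pairwise terms on a 4-connected rectangular grid with sides at most $n$. Let $\tau$ be a positive integer with $\max E-\min E<2^\tau$. Then $E$ has a representation of width at most*
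$$4n\lceil\log_2L\rceil+\tau\,(1+\log_2n).$$

**Proof:** Let the middle row and the middle column form a *block*. Removing it leaves at most four rectangles with sides at most $n/2$, on which we recurse. This partitions the pixels into a tree of blocks. A branch of the tree contains at most $1+\log_2n$ blocks and at most $2n+n+\dots\le4n$ pixels.

Let $B$ be a block, $R$ the rectangle that it splits, and $B^\uparrow$ the union of its strict ancestors. The sum $E_B$ of the terms involving a pixel of $R$ depends only on $x_R$ and $x_{B^\uparrow}$. Define
$$\mu_B(x_{B^\uparrow})=\min_{x_R}E_B,\qquad \phi_B(x_B,x_{B^\uparrow})=\min_{x_{R\setminus B}}E_B-\mu_B .$$
The function $\phi_B$ takes non-negative integer values, and for each $x_{B^\uparrow}$ it vanishes at some $x_B$. No term involves two different child rectangles, so
$$\phi_B=(E_B-\mu_B)-\sum_{B'\text{ child of }B}(E_{B'}-\mu_{B'}).$$
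Summing over all blocks gives
$$\sum_B\phi_B=E-\min E. \tag{3}$$
In particular $\phi_B<2^\tau$.

For each pixel, the graph has $\lceil\log_2L\rceil$ isolated nodes, whose states encode a proposal $y_i$ through a surjection onto $X$. For each block, it has $\tau$ nodes, joined to the source by edges of weights $1,2,\dots,2^{\tau-1}$. Their states encode a payment $\pi_B\in\{0,\dots,2^\tau-1\}$, and $C(b)=\sum_B\pi_B$.

We interpret a state from the root downwards. Once $x_{B^\uparrow}$ is known, set $x_B=y_B$ if $\phi_B(y_B,x_{B^\uparrow})\le\pi_B$. Otherwise let $x_B$ be the lexicographically first zero of $\phi_B(\cdot,x_{B^\uparrow})$. A pixel needs only the nodes of its block and of the ancestors of this block, which gives the stated width.

In both cases $\phi_B\le\pi_B$ at the resulting labeling, so (3) gives $E(I(b))\le\min E+C(b)$. Conversely, any labeling $x$ is obtained, with equality, from $y=x$ and $\pi_B=\phi_B(x_B,x_{B^\uparrow})$. $\square$

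Computing these interpretations involves minimizing $E$, so the construction is not an efficient algorithm.

## 3. Energies whose minimizers form codes

We now look for energies which are far from all energies of small width.

**Definition 3 : Code energy.** An energy $E$ is an *$(M,k,d)$-code energy* if there are disjoint sets of pixels $T_1,\dots,T_M$ and sets $Z_j\subset X^{T_j}$ such that:

1. $\#Z_j=2^k$, and distinct elements of $Z_j$ differ on at least $d>0$ pixels;
2. $E(x)\ge\#\{j: x_{T_j}\notin Z_j\}$ for every $x$;
3. every $z\in Z=Z_1\times\dots\times Z_M$ extends to a labeling of energy $0$.

**Proposition 3 : Lower bound for code energies.** *Let $E$ be an $(M,k,d)$-code energy, and let $\rho\ge1$ be an integer with $k\ge48\rho$. If an energy $\tilde E$ has a representation such that*
$$\sum_{j=1}^M\sum_{i\in T_j}\#S_i\le\rho\,d\,M,$$
*then $\|\tilde E-E\|\ge2^{-25}M\rho^{-4}$.*

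**Proof:** We will join two states by a sequence of cheap states, whose length depends on $\rho$ only. For many $j$, the labels on $T_j$ will go from one element of $Z_j$ to another, by steps that change fewer than $d$ pixels. They must then leave $Z_j$ on the way.

Take the $S_i$ disjoint and the weights finite. Put $\varepsilon=\|\tilde E-E\|$ and $g=\kappa+C+\varepsilon$. The function $g$ is submodular, and by (1), every state satisfies
$$g(b)\ge E(I(b))\ge\#\{j: I(b)_{T_j}\notin Z_j\}\ge0. \tag{4}$$
For each $z\in Z$, condition 3 and (1) provide a state $b(z)$ which is interpreted as $z_j$ on each $T_j$ and satisfies $g(b(z))\le2\varepsilon$.

Let $N_j=\bigcup_{i\in T_j}S_i$. Then $\sum_j\#N_j\le\rho dM$. Also $\#N_j\ge d$, since at least $d$ pixels of $T_j$ have a non-constant interpretation.

*Step 1: choosing pivots.* For $z$ uniform in $Z$, define a pseudo-distance between nodes by
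$$\delta(u,v)=\Pr[\,b(z)_u\ne b(z)_v\,].$$
For $u\in N_j$, let $\eta_u\in[0,1]$ be the smallest radius for which the ball $\{v\in N_j:\delta(u,v)\le\eta_u\}$ has at least $d/2$ elements. Fewer than $d/2$ nodes of $N_j$ are then at distance less than $\eta_u$ from $u$.

Scan $N_j$ by non-decreasing radius, and call a node a *pivot* if its ball is disjoint from the balls of the earlier pivots. (This is the density net of [3].) There are at most $2\#N_j/d$ pivots in $N_j$, hence at most $2\rho M$ in all. The ball of any node $u$ meets the ball of a pivot of no larger radius, so $u$ is within $2\eta_u$ of a pivot.

*Step 2: choosing the endpoints.* Group the elements $z\in Z$ into classes according to the values of $b(z)$ on the pivots. There are at most $2^{2\rho M}$ classes. Draw $z$ uniformly in $Z$, then $z'$ uniformly in the class of $z$, and set $b=b(z)$ and $b'=b(z')$. The element $z'$ is also uniform in $Z$. Since $b$ and $b'$ agree on the pivot nearest to $u$,
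$$\Pr[\,b_u\ne b'_u\,]\le4\eta_u. \tag{5}$$

For a given $z$, at most $2^M2^{7kM/8}$ elements of $Z$ agree with it in $M/8$ components or more. The probability that $z'$ is one of them is at most
$$2^{-kM}\sum_{z\in Z}\frac{2^M\,2^{7kM/8}}{\#\,\mathrm{class}(z)}\;\le\;2^{M(1-k/8+2\rho)}\;\le\;\frac18 .$$
The expected number of indices $j$ with $z_j=z'_j$ is therefore at most $M/8+M/8=M/4$.

*Step 3: spreading the nodes over levels.* Let $r=2^{18}\rho^4$. Draw states $a^1,\dots,a^r$ with the same law as $b$, independently of each other and of $(z,z')$. The *level* of a node is $h(u)=\sum_ta^t_u$. We claim that, when $\delta(u,v)>0$,
$$\Pr[\,h(u)=h(v)\,]\le\big(r\,\delta(u,v)\big)^{-1/2}. \tag{6}$$
Indeed, the number $Y$ of indices $t$ with $a^t_u\ne a^t_v$ is binomial with parameters $r$ and $\delta(u,v)$. Given $Y$, the difference $h(u)-h(v)$ is a sum of $Y$ independent, identically distributed signs. It cannot vanish if $Y$ is odd. If $Y$ is even, it vanishes with probability at most $\binom{Y}{Y/2}2^{-Y}\le(Y+1)^{-1/2}$. Since $\mathbb E[1/(Y+1)]\le1/(r\delta(u,v))$, Jensen's inequality gives (6).

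Call $(u,v)\in N_j\times N_j$ a *collision* if
$$b_u\ne b'_u,\qquad h(u)=h(v),\qquad\delta(u,v)\ge\eta_u .$$
By (5), this has probability $0$ if $\eta_u=0$. Otherwise, by (5), (6) and independence, its probability is at most $4\eta_u(r\eta_u)^{-1/2}\le4/\sqrt r$.

Call an index $j$ *crowded* if some level contains at least $d$ nodes of $N_j$ on which $b$ and $b'$ differ. Each of these nodes then collides with more than $d/2$ nodes, which makes at least $d^2/2$ collisions. If $\#N_j\le4\rho d$, Markov's inequality gives
$$\Pr[\,j\text{ is crowded}\,]\le\frac{(4\rho d)^2\cdot4/\sqrt r}{d^2/2}=\frac14 .$$
At most $M/4$ indices have $\#N_j>4\rho d$, so the expected number of crowded indices is at most $M/2$.

Call $j$ *good* if it is not crowded and $z_j\ne z'_j$. Together with Step 2, this shows that some outcome has at least $M/4$ good indices. We fix such an outcome.

*Step 4: the sequence.* For $t=1,\dots,r$, let $e^t$ be the state with $e^t_u=1$ exactly when $h(u)\ge t$. The list $(e^t)$ is the list $(a^t)$ sorted at each node. Bubble sort performs this at all nodes at once, by repeatedly replacing two states with their $\vee$ and their $\wedge$. By submodularity,
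$$\sum_tg(e^t)\le\sum_tg(a^t)\le2r\varepsilon .$$
Consider the sequence of $2r+3$ states
$$b,\quad b\wedge(b'\vee e^1),\ \dots,\ b\wedge(b'\vee e^r),\quad b\wedge b',\quad b'\wedge(b\vee e^r),\ \dots,\ b'\wedge(b\vee e^1),\quad b' .$$
As $g$ is submodular and non-negative, its value at the $\wedge$ or the $\vee$ of two states is at most the sum of its values at these states. The sum of $g$ along the sequence is thus at most
$$8\varepsilon+2\,(4r\varepsilon+2r\varepsilon)\le20r\varepsilon .$$

Two consecutive states differ only at nodes of a single level, and only where $b$ and $b'$ differ. For a good index $j$, each step therefore changes fewer than $d$ nodes of $N_j$. Since the $S_i$ are disjoint, it changes fewer than $d$ labels in $T_j$. These labels start at $z_j$ and end at $z'_j\ne z_j$, so some state of the sequence is interpreted outside $Z_j$.

Summing (4) along the sequence gives $M/4\le20r\varepsilon$. Hence $\varepsilon\ge M/(80r)\ge2^{-25}M\rho^{-4}$. $\square$

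## 4. Writing codes with data terms

In this section $V$ is symmetric with even integer entries. Any symmetric rational matrix can be scaled to this form. We show that, unless $V$ is permuted Monge, the data terms alone can turn (2) into a code energy. The ingredients come from hardness proofs: a graph on pairs of labels [17, 13], and logic encoded in planar ground states [1].

### 4.1. Matrices that are not permuted Monge

The next statement is a form of the known ordering criterion [17].

**Proposition 4 : Reversing walk.** *The matrix $V$ fails to be permuted Monge if and only if there are pairs $P_0,\dots,P_\ell$, with $\ell$ even, such that $P_\ell=\bar P_0$ and $\Delta(P_{t-1},P_t)>0$ for $1\le t\le\ell$.*

**Proof:** Suppose that $V$ is permuted Monge, and read the pairs of such a walk alternately in the two orderings. Consecutive pairs are both increasing or both decreasing. So $P_0$ and $P_\ell$ have the same direction in the same ordering, a contradiction.

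Conversely, suppose that there is no such walk. Form a bipartite graph on two copies of the set of pairs, joining $P$ on the left to $Q$ on the right when $\Delta(P,Q)>0$. Reversal is an automorphism of this graph, and by assumption it fixes no connected component. From each two components that it exchanges, select one. Let $O_1$ and $O_2$ be the sets of selected pairs on the left and on the right. Each contains exactly one of $P$ and $\bar P$, for every $P$. Moreover $\Delta\ge0$ on $O_1\times O_2$, because $\Delta(P,Q)<0$ would put $\bar Q$ in the component of $P$.

Order the labels by non-decreasing
$$f(\alpha)=\sum_{(\beta,\beta')\in O_2}\big(V(\alpha,\beta)-V(\alpha,\beta')\big).$$
For an increasing pair $P=(\alpha,\alpha')$ we have $\sum_{Q\in O_2}\Delta(P,Q)=f(\alpha')-f(\alpha)\ge0$. If $P\in O_1$, all terms of this sum are non-negative. If $\bar P\in O_1$, they are all non-positive, hence zero. We may thus replace $O_1$ with the set of increasing pairs. The same argument then replaces $O_2$ with the increasing pairs of a second ordering. $\square$

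From now on we fix such a walk.

### 4.2. A planar network for a code

A *network* is a graph whose vertices carry bits and whose edges are marked $=$ or $\ne$. Some disjoint triangles of $\ne$ edges are designated as *clauses*, and some vertices as *grounded*. The cost of an assignment $s$ is
$$F(s)=\#\{\text{violated edges}\}+\sum_{\text{clauses }\{u,v,w\}}(s_u+s_v+s_w-2)+\sum_{v\text{ grounded}}s_v. \tag{7}$$
A clause and its three edges contribute $(s_u+s_v+s_w-1)^2$. So $F$ is a non-negative integer. It vanishes exactly when each clause contains a single $1$, all edges outside clauses are satisfied, and all grounded bits are $0$.

Edges provide wires and negations. The three clauses
$$(y,\ y_1,\ \bar p_1),\qquad(y,\ y_2,\ \bar p_2),\qquad(y_1,\ y_2,\ y_3),$$
with each corner attached to its variable by an edge, can be satisfied if and only if $y=p_1\wedge p_2$. This gadget is planar, with $p_1,p_2,y$ on its outer face. Networks can therefore simulate all planar Boolean circuits, including exclusive-or gates and wire crossings [16].

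For $\theta\in\{0,1\}$, we thus obtain a planar network drawn in a square, called a *cell of type $\theta$*. It has one terminal in the middle of each side, and an assignment of the terminals extends to cost $0$ exactly when
$$\text{south}=\text{north},\qquad\text{east}=\text{west}\oplus(\theta\cdot\text{north}).$$
By splitting vertices outside clauses into paths of $=$ edges, we make all degrees at most $3$, and those of the terminals equal to $1$.

Draw the two cells in squares of the same size on a fine enough grid. Vertices lie at grid points, edges follow internally disjoint grid paths, and only the terminals touch the boundary. Then enlarge the drawings by a factor $2\ell$. Every edge is now a path of even length at least $2\ell$, and two drawn pixels are neighbors only if they are consecutive on a path. The side $A$ of the cells depends on $V$ only.

For every $m\ge1$ there is an $m\times2m$ binary matrix $H$ whose kernel over $\mathbb F_2$ contains no non-zero word of weight at most $m/5$. This is the Gilbert–Varshamov argument: a uniformly random matrix annihilates a given non-zero word with probability $2^{-m}$, and there are at most $2^{0.94m}$ such words. The kernel has dimension $k\ge m$.

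Assemble an array of $m\times2m$ cells whose types are the entries of $H$, with adjacent cells sharing their terminals. Ground the two end terminals of each row. At cost $0$, all north terminals of column $t$ carry the same bit $y_t$, and the rows enforce $Hy=0$. Every such $y$ occurs. On the $2m^2$ north terminals, the assignments of cost $0$ thus form a set of $2^k$ words at mutual distance at least $m^2/5$.

### 4.3. From networks to pixels

**Proposition 5 : Code energies on the grid.** *Suppose that $V$ is not permuted Monge. There are constants $A$ and $K_0$, depending on $V$ only, with the following property. Whenever $3mA\le n$, some energy (2) with integer data terms bounded by $K_0$ is an $(M,k,m^2/5)$-code energy, with*
$$M=\lfloor n/(3mA)\rfloor^2,\qquad k\ge m,\qquad\#T_j=2m^2 .$$

**Proof:** Choose $M$ disjoint squares of side $3mA$. Draw a copy of the array in each of them, away from its border. Let $T_j$ be the set of north terminals of the $j$-th copy, and $F_j$ its cost (7).

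*Allowed labels.* Pixels outside the drawings are allowed the label $1$ only. Each vertex of a network is allowed the two labels of $P_0$, which stand for the bits $0$ and $1$. This identifies the code of Section 4.2 with a set $Z_j\subset X^{T_j}$.

Along the path of each edge, we write one pair per pixel, endpoints included:

- for a $\ne$ edge, we write $P_0,\dots,P_\ell$, and then alternate between $P_{\ell-1}$ and $P_\ell$;
- for an $=$ edge, we write $P_0,\dots,P_\ell,\dots,P_0$, and then alternate between $P_1$ and $P_0$.

Since lengths are even, the last pair is $\bar P_0$ in the first case and $P_0$ in the second. Each pixel of the path is allowed the two labels of its pair. The *rank* of a label is its position in that pair. In both cases, the edge is violated exactly when the ranks at its two ends differ.

*Data terms for allowed labels.* Consider consecutive pixels of a path, with pairs $P$ and $Q$. On allowed labels, the integer-valued function
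$$V-\tfrac12\Delta(P,Q)\,[\text{the ranks differ}]$$
has zero mixed difference, so it is a sum of two integer unary terms. Any other two neighbors include a pixel with a single allowed label, so their interaction is unary on allowed labels. We cancel all these unary terms with data terms.

Let $J=\min_t\frac12\Delta(P_{t-1},P_t)$, a positive integer. Every path uses all the steps of the walk and no others. Its minimal cost, given its endpoints, is therefore $J$ if the edge is violated and $0$ otherwise. For each copy, we add to the data terms $J$ times the last two sums of (7).

For given bits $s$ at the vertices, the minimum of $E$ over allowed labelings is now $J\sum_jF_j(s)$. This proves condition 3 of Definition 3, and condition 2 for allowed labelings. Each pixel has received a bounded number of bounded contributions, so these data terms are bounded by an integer $K_1$ depending on $V$ only.

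*Forbidden labels.* Give them the cost $K_0=K_1+8\|V\|+1$. Replacing a forbidden label with an allowed one lowers the energy by at least $1$, whatever the neighboring labels are. It changes $\#\{j:x_{T_j}\notin Z_j\}$ by at most $1$. Condition 2 follows for all labelings, by induction on the number of forbidden labels. $\square$

## 5. The number of nodes per pixel

### 5.1. Exact and approximate representations

Let $\mathcal E_n(V,K)$ be the set of energies (2) whose data terms are integers in $[-K,K]$. We can now state the main result.

**Proposition 6 : Width of grid energies.** *Let $V$ be a symmetric $L\times L$ matrix with even integer entries. If $V$ is permuted Monge, every energy (2) has a representation of width $L-1$. Otherwise, for each fixed integer $K\ge K_0$, there are constants $c_1,c_2>0$ such that for all $n$:*

**(a)** *Every energy of $\mathcal E_n(V,K)$ has a representation of width at most $c_2n$. For one of these energies, all representations have mean width at least $c_1n$.*

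**(b)** *For each integer $q\ge\log_2L$, every energy of $\mathcal E_n(V,K)$ is within uniform distance $c_2n^2/q$ of an energy representable with width at most $q$.*

**(c)** *For each integer $1\le q\le c_1n$, some energy of $\mathcal E_n(V,K)$ is at uniform distance at least $c_1n^2/q^6$ from every energy representable with mean width at most $q$.*

**Proof:** The permuted Monge case was recalled in Section 1.3.

For (c), set $\rho=180A^2q$ and $m=48\rho$. The condition $3mA\le n$ reads $q\le\gamma n$, for a constant $\gamma>0$. When it holds, Proposition 5 gives a code energy with
$$k\ge48\rho,\qquad d=m^2/5,\qquad M\ge n^2/(36m^2A^2).$$
A representation of mean width at most $q$ satisfies
$$\sum_i\#S_i\le qn^2\le36A^2q\,m^2M=\rho\,d\,M .$$
By Proposition 3, the distance is at least $2^{-25}M\rho^{-4}$, which is at least a constant times $n^2/q^6$.

When $\gamma n\ge1$, taking $q=\lfloor\gamma n\rfloor$ gives the lower bound of (a). The remaining values of $n$ are covered by decreasing $c_1$, since each pixel reads at least one node.

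For the upper bounds, apply Proposition 2 to a rectangle with sides at most $m$. The coefficients are bounded, so we can take $\tau=O(1+\log m)$, and the width is at most $c_0m$ for a constant $c_0$. The case $m=n$ completes (a).

For (b), suppose first that $q\ge c_0$. Cut the grid into squares of side $m=\lfloor q/c_0\rfloor$, truncated at the border. Delete the interactions between different squares, of which there are at most $2n^2/m$. This changes the energy by at most $2\|V\|n^2/m$. Then represent each square separately, with a common source and sink. If $q<c_0$, use the zero energy, which has width $\lceil\log_2L\rceil$, and increase $c_2$. $\square$

The hard energies have many minimizers, but breaking the ties does not help. By (c), for large $n$, the mean width remains $\Omega(n)$ after any real perturbation of the data terms by less than a small constant times $n^{-6}$. A generic perturbation of this size makes the minimizer unique.

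Unbounded width is also the typical situation.

**Corollary (random data terms):** *Let $V$ be as above and not permuted Monge. Draw the $D_i(\alpha)$ independently and uniformly in $\{-K,\dots,K\}$, for a fixed $K\ge K_0$. With probability tending to $1$ as $n\to\infty$, every representation of (2) has width $\Omega(\sqrt{\log n})$.*

**Proof:** Let $q=\lfloor c\sqrt{\log n}\rfloor$, $m=480q$ and $n'=3mA$. A given $n'\times n'$ square carries exactly the data terms built in Proposition 5 for a grid of side $n'$ with probability $(2K+1)^{-Ln'^2}$. This is at least $1/n$ if $c$ is small enough. There are $\lfloor n/n'\rfloor^2$ disjoint squares, so one of them carries these data terms with probability tending to $1$.

A minimizer of $E$ uses only allowed labels in this square. In particular the border of the square has label $1$, which decouples its inside from its outside. The restrictions of the minimizers to $T_1$ therefore form exactly $Z_1$. Being integer-valued, $E-\min E$ is a $(1,k,m^2/5)$-code energy with $k\ge480q$.

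A representation of width at most $q$ would give $\sum_{i\in T_1}\#S_i\le2m^2q=10q\,d$. This contradicts Proposition 3 with $\rho=10q$ and $\tilde E=E-\min E$. $\square$

### 5.2. Examples

For the Potts model $V(\alpha,\beta)=2\,[\alpha\ne\beta]$ with $L\ge3$, the sequence
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (2,1)$$
is a reversing walk. An image of $p=n^2$ pixels thus requires, in the worst case, $\Theta(\sqrt p)$ nodes per pixel. With disjoint sets $S_i$, this makes $\Theta(p^{3/2})$ visible nodes in all.

Consider next the matrix exhibited in [4] to show that $\mathcal F_0$ goes beyond permuted submodularity, here multiplied by $2$:
$$V=2\begin{pmatrix}-1&0&0&1\\0&-1&1&0\\0&1&-1&0\\1&0&0&-1\end{pmatrix}.$$
If all data terms satisfy $D_i(1)+D_i(4)\le D_i(2)+D_i(3)$, the energy lies in $\mathcal F_0$ and has width $2$. However, $(1,2),(1,4),(1,3),(2,3),(2,1)$ is a reversing walk. Dropping this one inequality on the data raises the worst-case width from $2$ to $\Theta(n)$.

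## Discussion

The exhaustive family $\mathcal F$ contains every energy (Prop. 1), and the width gives it a structure. For the grid energies (2) with free data terms, arbitrary interpretations add no symmetric rational matrix to those already handled at constant width by ordering the labels. All other matrices require, up to a constant factor, the width which suffices for any grid MRF with bounded integer coefficients (Props. 2 and 6).

The proof of Proposition 3 uses only the submodularity of the cut cost. The lower bounds therefore remain true if the graph is replaced with any real-valued submodular set function. They also allow a different graph for each image, whereas lower bounds on extended formulations [6] concern one feasible region serving all objective functions. They do not concern the search for a single minimizer, which an interpretation designed for the image could output without reading any node. Nor do they concern methods that use a sequence of cuts, such as expansion moves [5].

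Two gaps remain. The worst-case approximation error per pixel is only located between orders $q^{-6}$ and $q^{-1}$, and we do not know the true exponent. For random data terms, the width is only located between orders $\sqrt{\log n}$ and $n$.
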